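# Sharp Instance-Wise Lower Bounds for Reinforcement Learning with Multinomial Logit Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent regret bounds for Markov decision processes with multinomial logit (MNL) transitions adapt to $\Lambda_K$, the total transition variance met in $K$ episodes. Kim, Oh, Iyengar and Zeevi (2026) state that $dH\sqrt{\Lambda_K}$ is the optimal rate, even at an individual parameter. We determine how far a lower bound at individual parameters can go.

For a two-state family with $D\asymp dH$ unknown coordinates, the rate is $dH^{3/2}\sqrt{\Lambda_K}$, so the stated upper bound is unattainable. The best possible probability of paying only an $\varepsilon$ fraction of this rate is $(\Theta(\varepsilon))^D$, with absolute constants. At almost every fixed parameter, every algorithm pays the full rate at all but an exponentially small fraction of time scales.

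We also find the exact size of the exceptional sets. The parameters at which the regret falls to $K^{\alpha+o(1)}$ infinitely often have Hausdorff dimension at most $D\alpha/(1-\alpha)$, and one nearly minimax algorithm attains this value for all $\alpha<1/2$. The sets on which an algorithm can keep its regret $O(\sqrt K)$ along the sample path are exactly the countable sets.

## 1 Introduction

In reinforcement learning with function approximation, regret is measured against the dimension $d$ of a model rather than the number of states. The MNL model of Hwang and Oh (2023) is a natural choice for transitions, because every parameter defines a valid distribution. With episodes of length $H$, its worst-case regret is at least of order $dH^{3/2}\sqrt K$ (Park et al., 2025).

A worst-case bound says little about the one environment that a learner faces, since the hard parameter changes with both the algorithm and $K$. Kim et al. (2026) propose a stronger theory based on the realized variance $\Lambda_K$. Their Theorem 5 states an upper bound with leading term $\tilde O(dH\sqrt{\Lambda_K})$. Their Theorem 7 states a matching lower bound, with probability $1/e$, at any parameter given in advance.

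The second statement needs exceptions, because an algorithm that hard-codes the given parameter has no regret. This raises three questions. What is the correct rate? How likely is an algorithm to beat it? At how many parameters can it do so?

**Table 1.** Lower bounds for MNL-MDPs. Here $D\ge dH/9$, and $\bar\sigma_K^2$ is a normalized variance of the optimal value function.

| Paper | Rate | Parameters | Sense |
|---|---|---|---|
| Park et al. (2025) | $dH^{3/2}\sqrt K$ | one, depending on $K$ | expectation |
| Boudart et al. (2026) | $dH^2\bar\sigma_K\sqrt K$ | one, depending on $K$ | expectation |
| Kim et al. (2026), as stated | $dH\sqrt{\Lambda_K}$ | any | probability $1/e$ |
| **Corollary 7** | $dH^{3/2}\sqrt{\Lambda_K}$ | all but a fraction $e^{-D}$ | probability $1-e^{-D}$ |
| **Theorem 8(a)** | $dH^{3/2}\sqrt{\Lambda_K}$ | almost every, fixed | almost surely, for most $K$ |
| **Theorem 8(c)** | any multiple of $\sqrt K$ | all but countably many, fixed | almost surely, infinitely often |

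We answer all three questions on a single family whose features do not depend on $K$. Our contributions are as follows.

- **A strong converse with the exact exponent.** The probability of beating the rate by a factor $\varepsilon$ at each of $L$ separated horizons is at most $(C\varepsilon)^{LD}$ (Theorem 6). At one horizon, probability $(c\varepsilon)^D$ is attainable (Theorem 9(a)).
- **The horizon dependence.** The lower bound exceeds the upper bound stated by Kim et al. by a factor $\sqrt H$. No polynomial lower-order term can make up the difference (Corollary 7).
- **The exact size of the exceptional sets.** We find the largest possible Hausdorff dimension for each regret exponent, and we characterize the sets that admit pathwise $O(\sqrt K)$ regret (Theorems 8 and 9).
- **A prediction bound independent of the number of episodes.** Our main tool is a reference environment that follows the learner's own actions. On low-regret trajectories, the likelihood ratio against it is controlled by the regret alone (Lemma 3).

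## 2 Related Works

Cho et al. (2024) and Li et al. (2024) removed the curvature constant $\kappa$ from the leading term of the regret for MNL-MDPs. Boudart et al. (2026) proved matching minimax bounds in terms of the variance of the optimal value function. Their lower bound and that of Park et al. (2025) use the chain of Zhou et al. (2021), as do we. The instance of Park et al. has $\Lambda_K=O(K)$, so the missing factor $\sqrt H$ is already implicit there for worst-case expected regret. The probability bounds and the fixed-parameter results are our contribution.

For bandits with curved action sets, there are Bayesian lower bounds (Rusmevichientong and Tsitsiklis, 2010), local minimax bounds (Abeille et al., 2021; Zhang et al., 2025), and lower bounds on the expected design matrix (Banerjee et al., 2022). These give neither the lower tail of the regret nor the size of the exceptional sets. For $H=2$ our family is a logistic bandit, and to our knowledge the results are new in that case too.

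Bounding an exceptional set is the classical response to superefficiency (Le Cam, 1953; Rissanen, 1984). Vovk (2009) proved a countability theorem for one-dimensional estimation, which is the closest precedent for Theorem 8(c). Kleinberg and Slivkins (2010) found a regret dichotomy governed by countability of the action space. We borrow the Gaussian mixture argument of Kakade and Ng (2004), the phased exploration of Rusmevichientong and Tsitsiklis, and the idea of guessing from an enumeration from Cover (1973). The sets in Theorem 9(b) are of Jarník–Besicovitch type.

## 3 Multinomial Logit Markov Decision Process

We consider episodic MDPs with horizon $H$, known rewards in $[0,1]$, and a fixed initial state. Before episode $k$, the algorithm selects a deterministic policy $\pi_k$, possibly at random, through a Borel kernel of the past policies and trajectories. Its regret is the random variable
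$$R_K=\sum_{k\le K}\big(V_1^\star-V_1^{\pi_k}\big).$$

**Definition 1 (MNL-MDP).** At step $h$, the next state $s'$ is drawn from a known set $\mathcal S_h(s,a)$ with probability proportional to $\exp(\phi(s,a,s')^\top\theta_h)$. The features $\phi\in\mathbb R^d$ are known, $\|\phi\|\le B_\Phi$, and $\|\theta_h\|\le B_\theta$.

Following Kim et al., let
$$\sigma_{k,h}^2=\max_{\|x\|_\infty\le1}\operatorname{Var}\big[x(s_{k,h+1})\mid s_{k,h},a_{k,h}\big],\qquad \Lambda_K=\sum_{k\le K}\sum_{h\le H}\sigma_{k,h}^2 .$$
Let $\kappa$ be the infimum, over all steps, states, actions and $\|\theta\|\le B_\theta$, of the nonzero eigenvalues of the covariance of the next-state indicator vector.

Fix $d\ge3$, $H\ge2$ and $0<q\le1/H$. Put
$$m=d-2,\qquad n=\lfloor H/2\rfloor,\qquad D=mn,\qquad \Gamma_K=HD\sqrt{qK}.$$
Let $\mathbb S$ be the unit sphere of $\mathbb R^{m+1}$, and let $\varsigma(z)=e^z/(1+e^z)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

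**Definition 2 (Spherical Chain).** The states are $0$ and $1$, the initial state is $0$, and the reward equals the state. The action set is $\mathbb S$. State $1$ is absorbing, and after step $n$ so is state $0$. At a step $h\le n$, action $a$ leads from state $0$ to state $1$ with probability
$$p_h(a)=\varsigma\big(b_h+\beta_h\,a^\top u_h\big).$$
The numbers $\beta_h\in[\frac12,1]$ and $b_h\in[\log q-2,\log q-1]$ are fixed and known. The unknown is $U=(u_1,\dots,u_n)\in\mathcal U:=\mathbb S^n$.

This is an MNL-MDP with $\phi(0,a,1)=(a,1)$, $\phi(0,a,0)=0$ and $\theta_h=(\beta_hu_h,b_h)$. The manifold $\mathcal U$ has dimension $D$. We give it the Euclidean distance and the uniform probability measure $\mu$. We write $\mathbb P_U$ for the law of the history under $U$.

A policy amounts to a point $A=(a_1,\dots,a_n)\in\mathcal U$. We write $A_k=(a_{k,h})_h$ for the policy of episode $k$, so $a_{k,h}$ is defined even if that episode leaves state $0$ before step $h$. Let $f(A)$ be the probability that $A$ ends in state $1$. The number $f^\star=f(U)\le nq$ does not depend on $U$.

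**Lemma 1 (Regret as Squared Distance).** *For all $A,U\in\mathcal U$,*
$$\frac{Hq}{1600}\|A-U\|^2\le V_1^\star-V_1^A\le\frac{Hq}{2}\|A-U\|^2,\qquad \frac q{800}\|A-U\|^2\le f^\star-f(A)\le\frac q2\|A-U\|^2 .$$
*Moreover, $\Lambda_K\le4nqK$ always, and $\mathbb E\Lambda_K\ge nqK/25$.*

In particular, on every sample path,
$$\Gamma_K\ge\tfrac1{11}\,dH^{3/2}\sqrt{\Lambda_K}. \tag{1}$$
By varying $q$, we obtain every order of variance per episode between $0$ and a constant.

## 4 Prediction Procedure for Low-Regret Trajectories

A learner that happens to guess $u_h$ can confirm the guess to ever higher precision without paying regret. The divergence between $\mathbb P_U$ and a fixed alternative is therefore not controlled by the regret. We instead compare $\mathbb P_U$ with an environment that repeatedly re-centers itself at the learner's past actions.

### 4.1 A Bound Independent of the Number of Episodes

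Fix a step $h$ and drop its index. Episode $k$ produces an action $a_k$ and, if the state at step $h$ is $0$, an outcome $y_k\in\{0,1\}$. A *forecaster* assigns positive probabilities to the two values of $y_k$, using $a_k$ and the earlier actions and outcomes.

For a finite interval $I$ of episodes, let $Q(I)$ be the product of the probabilities assigned to the outcomes observed in $I$. Let $P_u(I)$ be the same product for the model with direction $u\in\mathbb S$. By Bayes' rule, a mixture of such products is again the product of a forecaster. Put
$$G_I(u)=\sum_{k\in I}\|a_k-u\|^2 .$$
The next two lemmas hold for every sequence of actions and outcomes.

**Lemma 2 (Local Prediction Bound).** *Let $v\in\mathbb S$, $0<\rho\le2$, $g\ge1/q$ and $|I|\rho^2\le4g$. There is a forecaster such that*
$$P_u(I)\le e^{10\rho\sqrt{qg}}\,Q(I)\qquad\text{whenever }\|u-v\|\le\rho\text{ and }G_I(u)\le g .$$

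Low regret forces the average action toward $u$. On blocks of doubling length, we can thus apply Lemma 2 with geometrically decreasing radii, and the costs are summable.

**Lemma 3 (Length-Free Prediction Bound).** *Let $v\in\mathbb S$, $g\ge m^2/q$, $r=m/\sqrt{qg}$ and $\rho\ge r$. For every finite interval $I$, there is a forecaster such that*
$$P_u(I)\le(C\rho/r)^m\,Q(I)\qquad\text{whenever }\|u-v\|\le\rho\text{ and }G_I(u)\le g .$$

### 4.2 Prediction to Probability Conversion

Let $G_{K,h}=\sum_{k\le K}\|a_{k,h}-u_h\|^2$, and let $B(v,\rho)$ denote a closed ball.

**Proposition 4 (Change of Measure).** *Let $K_1<\dots<K_L$ and $g_{i,h}\ge m^2/q$. Put*
$$r_{i,h}=\frac m{\sqrt{qg_{i,h}}},\qquad \rho_{i,h}=2\sqrt{\frac{g_{i,h}}{K_i}},\qquad \rho_{0,h}=2,$$
*and assume $\rho_{i-1,h}\ge r_{i,h}$ for all $i\le L$ and $h\le n$. For every algorithm and every Borel probability measure $\lambda$ on $\mathcal U$,*
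$$\int\mathbb P_U\big(G_{K_i,h}\le g_{i,h}\ \forall i,h\big)\,\lambda(dU)\le\prod_{i,h}\Big(\frac{C\rho_{i-1,h}}{r_{i,h}}\Big)^m\cdot\sup_{v_1,\dots,v_n}\lambda\Big(\prod_hB(v_h,\rho_{L,h})\Big).$$

Here $r$ is the precision that a regret budget can buy, and $\rho$ is the precision needed to stay within that budget. When $\rho<r$, the learner has to guess the remaining digits.

## 5 Guess-and-Verify Algorithm for the Spherical Chain

Suppose that $N\ge0$ policies are drawn independently from $\mu$ and played. Let $\hat u_h$ be the normalized sum of the actions that moved state $0$ to state $1$ at step $h$, with a fixed default if this sum is zero. Appendix A.5 shows that, for an absolute constant $C_1\ge4$,
$$\mathbb E\|\hat U-U\|^2\le\frac{C_1nm^2}{q(N+1)}. \tag{2}$$

Epoch $j\ge0$ consists of episodes $2^j,\dots,2^{j+1}-1$. Put
$$N_j=\min\Big\{2^j,\big\lfloor m\sqrt{2^j/q}\big\rfloor\Big\},\qquad \delta_j^2=\frac{2C_1D}{\sqrt{q2^j}},\qquad t_j=(j+1)\sqrt{nq2^j}.$$

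> **Algorithm 1: Guess and Verify (`GV`)**
>
> **Input:** a guess rule and a set of forced epochs.
>
> Epoch $j$ is *fresh* if $j=0$, if $j$ is forced, or if the guess was rejected in epoch $j-1$.
>
> 1. In a fresh epoch, play $N_j$ independent uniform policies and compute $\hat U$ from them. Play $\hat U$ for the rest of the epoch. Use the guess rule to choose a guess $W\in B(\hat U,2\delta_j)$.
> 2. In any other epoch, play $W$ throughout. Reject $W$ if fewer than $2^jf^\star-t_j$ of these episodes end in state $1$.

Verification lets the algorithm favor special parameters at little cost elsewhere.

**Lemma 5 (Regret of `GV`).** *For every input, every $U$ and every $K$, we have $\mathbb E_UR_K\le C\,\Gamma_K\log(2K)$. If every epoch is forced, then $\mathbb E_UR_K\le C\,\Gamma_K$.*

## 6 Regret Analysis

We first define the sets on which an algorithm is exceptionally good.

**Definition 3 (Exceptional Sets).** For an algorithm that runs indefinitely and $0<\alpha<1/2$, let
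$$\mathcal E_\alpha=\Big\{U:\ \mathbb P_U\Big(\liminf_{K\to\infty}\frac{\log(1+R_K)}{\log K}\le\alpha\Big)>0\Big\},\qquad \mathcal E_\star=\Big\{U:\ \mathbb P_U\Big(\sup_K\frac{R_K}{\sqrt K}<\infty\Big)>0\Big\}.$$

**Theorem 6 (Strong Converse).** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\varepsilon<1$, $K_1\ge m^2/(q\varepsilon^2)$ and $K_{i+1}\ge K_i/\varepsilon^4$. For every algorithm,*
$$\int\mathbb P_U\big(R_{K_i}\le\varepsilon\Gamma_{K_i}\text{ for }i=1,\dots,L\big)\,\mu(dU)\le(C_0\varepsilon)^{LD}.$$

**Corollary 7 (Variance-Adaptive Lower Bound).** *Let $K\ge Cd^2/q$. For every algorithm and all $U$ outside a set of measure $e^{-D}$, with probability at least $1-e^{-D}$,*
$$R_K\ge c\,\Gamma_K\ge\tfrac c{11}\,dH^{3/2}\sqrt{\Lambda_K}.$$
*Consequently, for any fixed $\gamma<3/2$ and integer $p\ge1$, no algorithm satisfies*
$$R_K\le p\Big(dH^\gamma\sqrt{\Lambda_K}+(dH/\kappa)^p\Big)\big(1+B_\Phi+B_\theta+\log KH\big)^p \tag{3}$$
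*with probability at least $1/2$ for every $K$ and every MNL-MDP with finitely many states and actions.*

Theorem 5 of Kim et al. has the form (3) with $\gamma=1$, so it does not hold. The proof of their Lemma 6 uses Jensen's inequality to replace a conditional mean of the next value by the value itself. The same expression contains later rewards that are correlated with that value, so the step is invalid.

If that lemma is replaced by the elementary bound $\operatorname{Var}[\hat V_{k,h+1}]\le H^2\sigma_{k,h}^2$, the leading term in their calculation becomes $\tilde O(dH^{3/2}\sqrt{\Lambda_K})$, which matches Corollary 7. Our results do not contradict their worst-case rate $dH^{3/2}\sqrt K$.

We now fix the parameter and let $K$ grow. The upper logarithmic density of $\mathcal K\subset\mathbb N$ is $\limsup_N(\log N)^{-1}\sum_{K\in\mathcal K,\,K\le N}1/K$.

**Theorem 8 (Lower Bounds at a Fixed Parameter).** *For every algorithm:*

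*(a) Let $\varepsilon>0$. For $\mu$-almost every $U$, $\mathbb P_U$-almost surely, the set $\{K:R_K\le\varepsilon\Gamma_K\}$ has upper logarithmic density at most $(12C_0\varepsilon)^D$.*

*(b) For every $0<\alpha<1/2$, the Hausdorff dimension of $\mathcal E_\alpha$ is at most $D\alpha/(1-\alpha)$.*

*(c) The set $\mathcal E_\star$ is countable.*

As the known numbers $\beta_h,b_h$ vary, the vectors $(\theta_1,\dots,\theta_n)$ fill a region of $\mathbb R^{d\times n}$ with nonempty interior. By polar coordinates, Theorems 6 and 8(a) also hold for normalized Lebesgue measure on this region.

**Theorem 9 (Matching Constructions).**

*(a) For $0<\varepsilon<1$ and $K\ge m^2/(q\varepsilon^2)$, some algorithm has $\mathbb P_U(R_K\le\varepsilon\Gamma_K)\ge(c\varepsilon)^D$ for every $U$.*

*(b) For a single version of `GV`, the set $\mathcal E_\alpha$ has Hausdorff dimension exactly $D\alpha/(1-\alpha)$ for all $0<\alpha<1/2$.*

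*(c) For every countable $E\subset\mathcal U$, some version of `GV` has almost surely bounded regret at every $U\in E$.*

Thus Theorem 6 with $L=1$ is sharp up to the value of $C_0$, and Theorems 8(b) and 8(c) are exactly sharp. We do not prove a matching construction for the density in Theorem 8(a). The algorithms are designed for the spherical chain, and the asymptotic statements use its continuum of actions.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Every logit $z$ lies in $[\log q-3,\log q]$. Since $q\le1/2$, on this interval
$$q/50\le\varsigma'(z)\le\varsigma(z)\le q. \tag{4}$$
As $1-a^\top u_h=\|a-u_h\|^2/2$, it follows that
$$\tfrac q{200}\|a-u_h\|^2\le p_h(u_h)-p_h(a)\le\tfrac q2\|a-u_h\|^2 .$$

Under any policy, the probability of ever leaving state $0$ is at most $nq\le1/2$. Hence $V_{h+1}^\star(0)\le(H-h)/2$, whereas $V^\star_{h+1}(1)=H-h$. For $h\le n$, the difference of these values lies in $[H/4,H]$, so $u_h$ is optimal. The performance difference identity reads
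$$V_1^\star-V_1^A=\sum_{h\le n}\mathbb P^A(s_h=0)\,\big(V^\star_{h+1}(1)-V^\star_{h+1}(0)\big)\big(p_h(u_h)-p_h(a_h)\big).$$
This gives the first claim. The same identity for a unit terminal reward in state $1$ has value differences in $[1/2,1]$, which gives the second.

Finally, $\sigma_{k,h}^2=4\varsigma'(z)$ if $h\le n$ and $s_{k,h}=0$, and it vanishes otherwise. Both bounds on $\Lambda_K$ follow from (4). ∎

### A.2 Proof of Lemma 2

Define vectors in $\mathbb R^{m+2}$ by
$$x_k=(a_k-v,\ \rho),\qquad w=\Big(u-v,\ -\frac{\|u-v\|^2}{2\rho}\Big).$$
Since $v^\top(u-v)=-\|u-v\|^2/2$, we have $a_k^\top u=a_k^\top v+x_k^\top w$. Under the hypotheses,
$$\|w\|^2\le2\rho^2,\qquad\|x_k\|^2\le8,\qquad\sum_{k\in I}\|x_k\|^2\le2g+3|I|\rho^2\le14g .$$

Let $M_\xi$ be the likelihood on $I$ of the forecaster with logits $b+\beta(a_k^\top v+x_k^\top\xi)$, so that $M_w=P_u(I)$. Set
$$Q(I)=\mathbb E\,M_\xi,\qquad\xi\sim N(0,\tau\,\mathrm{Id}),\qquad\tau=\frac{\rho}{8\sqrt{qg}}\le\frac14 .$$
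This forecaster does not depend on $u$. Shifting the Gaussian by $w$ and applying Jensen's inequality gives
$$\log Q(I)\ge\mathbb E\log M_{w+\xi}-\frac{\|w\|^2}{2\tau}.$$

Let $z_k=b+\beta a_k^\top u$ and $\zeta_k=\beta x_k^\top\xi$. An observed outcome contributes the following amount to $\log M_w-\mathbb E\log M_{w+\xi}$:
$$\mathbb E\Big[\log\frac{1+e^{z_k+\zeta_k}}{1+e^{z_k}}-y_k\zeta_k\Big]\le\varsigma(z_k)\big(\mathbb Ee^{\zeta_k}-1\big)\le q\big(e^{\tau\|x_k\|^2/2}-1\big)\le q\tau\|x_k\|^2 .$$
Here we used $\mathbb E\zeta_k=0$, then $\log(1+x)\le x$, and finally $\tau\|x_k\|^2/2\le1$. Therefore
$$\log\frac{P_u(I)}{Q(I)}\le\frac{\rho^2}\tau+14q\tau g\le10\rho\sqrt{qg}.\qquad∎$$

### A.3 Proof of Lemma 3

For an interval $J$, let $v(J)$ be the normalized sum of its actions, with a fixed default if the sum is zero. This point minimizes $G_J$ over $\mathbb S$. By the triangle inequality in $\ell^2$,
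$$\sqrt{|J|}\,\|u-v(J)\|\le\sqrt{G_J(u)}+\sqrt{G_J(v(J))}\le2\sqrt{G_J(u)}. \tag{5}$$

We have $r\le1$ and $g\ge1$, so $T:=\lceil g/r^2\rceil\le2g/r^2$. Split $I$ into consecutive blocks $I_0,I_1,\dots$ with $|I_0|=T$ and $|I_j|=2^{j-1}T$ for $j\ge1$. The last block may be shorter.

*The first block.* Fix a maximal subset of $\mathbb S$ with pairwise distances greater than $r$, and keep its points within distance $\rho+r$ of $v$. The balls of radius $r$ around these points cover $B(v,\rho)$. The balls of radius $r/2$ are disjoint and lie in $B(v,5\rho/2)$. By Lemma 10, there are at most $(40\rho/r)^m$ points.

At each point take the forecaster of Lemma 2 with radius $r$, which is allowed because $Tr^2\le2g$. Their uniform mixture satisfies
$$P_u(I_0)\le(40\rho/r)^me^{10m}\,Q(I_0).$$

*The later blocks.* Before $I_j$ starts, the point $v_j=v(I_0\cup\dots\cup I_{j-1})$ is known. By (5),
$$\|u-v_j\|\le\rho_j:=2\sqrt{\frac g{2^{j-1}T}}\le2r\,2^{-(j-1)/2}.$$
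Also $\rho_j\le2$ and $|I_j|\rho_j^2\le4g$. Lemma 2 with center $v_j$ and radius $\rho_j$ gives
$$P_u(I_j)\le\exp\big(20m\,2^{-(j-1)/2}\big)\,Q(I_j).$$
These exponents sum to at most $69m$. Multiplying over the blocks proves the lemma. ∎

### A.4 Proof of Proposition 4

Put $K_0=0$. For $i\ge1$, let $v_{i,h}$ be the point $v([1,K_i])$ formed from the actions of step $h$. Let $v_{0,h}$ be arbitrary. Denote the event in the statement by $E_U$. By (5), on $E_U$ we have $\|u_h-v_{i,h}\|\le\rho_{i,h}$ for $0\le i\le L$.

At step $h$ and during episodes $(K_{i-1},K_i]$, use the forecaster of Lemma 3 with center $v_{i-1,h}$, radius $\rho_{i-1,h}$ and budget $g_{i,h}$. Let $\mathbb Q$ be the law of the first $K_L$ episodes when these forecasters generate the transitions out of state $0$. This law does not depend on $U$.

The algorithm's kernels cancel in the likelihood ratio. Hence, on $E_U$,
$$\frac{d\mathbb P_U}{d\mathbb Q}\le\Pi:=\prod_{i,h}\Big(\frac{C\rho_{i-1,h}}{r_{i,h}}\Big)^m .$$
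By Fubini's theorem,
$$\int\mathbb P_U(E_U)\,\lambda(dU)\le\Pi\int\lambda\{U:\omega\in E_U\}\,\mathbb Q(d\omega).$$
For each history $\omega$, the set in braces lies in $\prod_hB(v_{L,h},\rho_{L,h})$. ∎

### A.5 Proof of (2) and Lemma 5

*The estimator.* The case $N=0$ follows from $\|\hat U-U\|^2\le4n$. For $N\ge1$, let $Y_h$ indicate a move from state $0$ to state $1$ at step $h$ under a uniform policy. The event $s_h=0$ is independent of $a_h$. By rotational symmetry, $\mathbb E[Y_ha_h]=\gamma_hu_h$, where
$$\gamma_h=\mathbb P(s_h=0)\,\mathbb E\big[(p_h(a)-\varsigma(b_h))\,a^\top u_h\big]\ge\frac12\cdot\frac q{100}\cdot\frac1{m+1}.$$

Let $X_h$ be the empirical mean of $Y_ha_h$. Since $\hat u_h$ is a nearest point of $\mathbb S$ to $X_h/\gamma_h$, and $\mathbb E\|Y_ha_h\|^2\le q$,
$$\mathbb E\|\hat u_h-u_h\|^2\le4\,\mathbb E\|X_h/\gamma_h-u_h\|^2\le\frac{4q}{N\gamma_h^2}.$$
Summing over $h$ proves (2).

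*Fresh epochs.* Conditionally on the history before a fresh epoch $j$,
$$\mathbb E\|\hat U-U\|^2\le\delta_j^2/2,\qquad\text{and hence}\qquad\mathbb P\big(\|\hat U-U\|\le\delta_j\big)\ge\tfrac12. \tag{6}$$
If $N_j<2^j$, this follows from (2). Otherwise $m\ge\sqrt{q2^j}$, so $\delta_j^2/2\ge4n$.

By Lemma 1, the expected regret of the epoch is at most $2HnqN_j+2^jHq\delta_j^2\le C\Gamma_{2^j}$. Also $\mathbb E\|W-U\|^2\le9\delta_j^2$. So the first epoch in which $W$ is played costs at most $C\Gamma_{2^j}$ in expectation.

*The test.* Condition on the past, and suppose that $W$ is played in epoch $j$. Put $x_j=2^j(f^\star-f(W))$. The number of episodes ending in state $1$ has mean $2^jf^\star-x_j$ and variance at most $nq2^j$. Chebyshev's inequality gives
$$\mathbb P(\text{reject})\le\frac4{(j+1)^2}\ \text{ if }x_j\le\frac{t_j}2,\qquad\mathbb P(\text{keep})\le\frac{4t_j^2}{x_j^2}\ \text{ if }x_j\ge2t_j. \tag{7}$$
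In all cases, $x_j\,\mathbb P(\text{keep})\le2t_j$. By Lemma 1, playing $W$ again in epoch $j+1$ costs at most $800Hx_j$. Its expected contribution is therefore at most $1600Ht_j\le C(j+1)\Gamma_{2^j}$.

Summing over $j\le\log_2K$ proves the first bound. If all epochs are fresh, the last contribution is absent. ∎

### A.6 Proof of Theorem 6

Put $g_i=\varepsilon m\sqrt{K_i/q}$. Then $g_i\ge m^2/q$ and $\varepsilon\Gamma_{K_i}=Hnqg_i$. By Lemma 1, the event in the theorem implies $\sum_hG_{K_i,h}\le1600\,ng_i$ for each $i$. Rounding up, there are positive integers $\ell_{i,h}$ with
$$G_{K_i,h}\le\ell_{i,h}\,g_i,\qquad\sum_h\ell_{i,h}\le1601\,n .$$
There are at most $\binom{1601n}{n}^L\le C^{Ln}$ such arrays.

Fix one array and put $g_{i,h}=\ell_{i,h}g_i$. The hypothesis of Proposition 4 holds for $i=1$ because $r_{1,h}\le1$. For $i\ge2$, the spacing of the horizons gives
$$r_{i,h}^2\le\frac m{\varepsilon\sqrt{qK_i}}\le\frac{\varepsilon m}{\sqrt{qK_{i-1}}}\le\rho_{i-1,h}^2 .$$

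Apply the proposition with $\lambda=\mu$. By Lemma 10, the supremum is at most $\prod_h(2\rho_{L,h})^m$. After regrouping the radii, the probability for this array is at most
$$\prod_{i,h}\Big(\frac{C\rho_{i,h}}{r_{i,h}}\Big)^m=\prod_{i,h}\big(2C\varepsilon\,\ell_{i,h}\big)^m\le(3202\,C\varepsilon)^{LD},$$
by the inequality of arithmetic and geometric means. A union bound over the arrays finishes the proof, since $n\le D$. ∎

### A.7 Proof of Corollary 7

Take $L=1$ and $\varepsilon=e^{-2}/C_0$ in Theorem 6. The $\mu$-average of $\mathbb P_U(R_K\le\varepsilon\Gamma_K)$ is at most $e^{-2D}$. Markov's inequality and (1) give the first claim.

For the second, take $d=3$, $q=1/H$ and $K=H^{6p}$, and let $H\to\infty$. Restrict the actions to a finite $K^{-1/2}$-net of $\mathbb S$. An algorithm for the restricted MDP is also an algorithm for the spherical chain. By Lemma 1, its two regrets differ by at most $Hnq/2\le H$. So for some $U$, its regret is at least $cH^{3/2}\sqrt K-H$ with probability greater than $1/2$.

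We may take $B_\Phi=\sqrt2$ and $B_\theta=3+\log H$. All logits on the parameter ball are at most $\sqrt2B_\theta$ in absolute value, so $\kappa\ge cH^{-2}$. Also $\Lambda_K\le2K$. The right side of (3) is therefore $O\big((H^\gamma+1)\sqrt K\log^pH\big)$, which is $o(H^{3/2}\sqrt K)$. ∎

### A.8 Proof of Theorem 8

In this proof and the next, constants in $O(\cdot)$ may depend on everything except the time index.

**(a)** We may assume $12C_0\varepsilon\le1$. Work under the joint law of $U\sim\mu$ and the history. Call $j$ *lucky* if $R_{2^j}\le2\varepsilon\Gamma_{2^j}$. Since the regret is nondecreasing, $j$ is lucky whenever some $K\in[2^j,2^{j+1})$ has $R_K\le\varepsilon\Gamma_K$.

Put $p=(2C_0\varepsilon)^D$, and choose an integer $T$ with $2^T\ge(2\varepsilon)^{-4}$. Fix a residue class modulo $T$ and discard its finitely many indices that are too small for Theorem 6. Any $L$ of the remaining indices are all lucky with probability at most $p^L$. So the probability that at least $L=\lceil6pN\rceil$ of the first $N$ are lucky is at most
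$$\binom NLp^L\le\Big(\frac{eNp}L\Big)^L\le2^{-6pN}.$$

This is summable in $N$. By the Borel–Cantelli lemma, applied to each class, the lucky indices almost surely have upper density at most $6p\le(12C_0\varepsilon)^D$. The sum of $1/K$ over $[2^j,2^{j+1})$ tends to $\log2$, so the same bound holds for the logarithmic density. Fubini's theorem gives (a).

**(b)** The set $\mathcal E_\alpha$ is Borel. Suppose that its dimension exceeds some $t>D\alpha/(1-\alpha)$. Choose $\alpha'\in(\alpha,1/2)$ with $t(1-\alpha')>D\alpha'$. By Lemma 11, some probability measure $\lambda$ on $\mathcal E_\alpha$ gives mass $O(\rho^t)$ to every ball of radius $\rho$.

Apply Proposition 4 with $L=1$ and $g_{1,h}=K^{\alpha'}$. For large $K$,
$$\int\mathbb P_U\Big(\max_hG_{K,h}\le K^{\alpha'}\Big)\lambda(dU)=O\big(K^{\alpha'D/2-(1-\alpha')t/2}\big).$$
This is summable along $K=2^j$. Hence, for $\lambda$-almost every $U$, almost surely $\max_hG_{2^j,h}>2^{j\alpha'}$ for all large $j$. By Lemma 1 and monotonicity, the lower limit in Definition 3 is then at least $\alpha'$. This contradicts $\lambda(\mathcal E_\alpha)=1$.

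**(c)** Write $G_K(U)=\sum_{k\le K}\|A_k-U\|^2$. Fix an integer $M\ge1$ and put
$$F_U=\big\{G_K(U)\le M\sqrt K\text{ for all }K\big\},\qquad\gamma=e^{-600M^2}/20 .$$
By Lemma 1, it suffices to show that only countably many $U$ have $\mathbb P_U(F_U)>0$.

Let $\mathcal B$ be a countable algebra that generates the $\sigma$-field of histories and whose events each depend on finitely many episodes. Under $\mathbb P_U$, the event $F_U$ can be approximated arbitrarily well by members of $\mathcal B$. So if $\mathbb P_U(F_U)>0$, some $B\in\mathcal B$ satisfies
$$\mathbb P_U(B)>0,\qquad\mathbb P_U(F_U\mid B)>1-\gamma. \tag{8}$$
We show that, for each $B$, the parameters satisfying (8) are uniformly separated. There are then finitely many of them, which proves (c).

Let $B$ depend on the first $t\ge1$ episodes, and let $U$ satisfy (8). Let $U'$ be at distance $0<\eta\le(\log2)/(nt)$ from $U$. Put
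$$K=\lceil25M^2\eta^{-4}\rceil\ge t,\qquad F=\big\{G_K(U)\le M\sqrt K\big\}\supset F_U .$$
The events $F$ and $F_{U'}$ are disjoint. Otherwise the triangle inequality would give $K\eta^2\le4M\sqrt K$, that is, $K\le16M^2\eta^{-4}$.

Let $\Delta_{k,h}$ be the difference of the logits of $a_{k,h}$ under $U$ and $U'$, and let $\eta_h=\|u_h-u_h'\|$. The identity in Appendix A.2 gives $|\Delta_{k,h}|\le\eta_h\|a_{k,h}-u_h\|+\eta_h^2/2$. Since $K\le26M^2\eta^{-4}$, on $F$ we have
$$\sum_{k\le K}\sum_h\Delta_{k,h}^2\le2\eta^2M\sqrt K+K\eta^4/2\le24M^2 .$$

Let $Z_k=d\mathbb P_U/d\mathbb P_{U'}$ on the first $k$ episodes. Each transition changes $\log Z$ by at most $|\Delta_{k,h}|\le\eta$, so $Z_t\in[1/2,2]$. Consider a transition with success probabilities $p$ under $U$ and $p'$ under $U'$. By (4), its factor in $Z$ has conditional $\mathbb P_U$-mean
$$1+\frac{(p-p')^2}{p'(1-p')}\le1+50q\Delta_{k,h}^2\le e^{25\Delta_{k,h}^2}.$$
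Thus $Z_k\exp\big(-25\sum_{t<k'\le k}\sum_h\Delta_{k',h}^2\big)$ is a $\mathbb P_U$-supermartingale for $k\ge t$. It follows that
$$\mathbb E_U[Z_K\mathbf 1_{F\cap B}]\le2e^{600M^2}\,\mathbb P_U(B).$$

By the Cauchy–Schwarz inequality, $\mathbb P_U(F\cap B)^2\le\mathbb E_U[Z_K\mathbf 1_{F\cap B}]\;\mathbb P_{U'}(F\cap B)$. Since $0<\mathbb P_{U'}(B)\le2\mathbb P_U(B)$, we obtain
$$\mathbb P_{U'}(F\mid B)\ge\tfrac14e^{-600M^2}\,\mathbb P_U(F\mid B)^2\ge\tfrac1{16}e^{-600M^2}>\gamma .$$
As $F$ is disjoint from $F_{U'}$, the parameter $U'$ does not satisfy (8). ∎

### A.9 Proof of Theorem 9

**(a)** Put $g=\varepsilon m\sqrt{K/q}\le K$, so that $\varepsilon\Gamma_K=Hnqg$. Let $r^2=8C_1m^2/(qg)$ and $\rho^2=g/K\le1$. Then $\rho/r=\varepsilon/\sqrt{8C_1}$.

Explore uniformly for $\lfloor g/4\rfloor$ episodes, at a cost of at most $Hnqg/2$. By (2), we have $\|\hat U-U\|\le r\sqrt n$ with probability at least $1/2$. Draw $W$ from $\mu$ conditioned on $B(\hat U,2r\sqrt n)$, and play it in all remaining episodes.

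On the preceding event, this ball contains $B(U,\rho\sqrt n)$. By Lemma 10, $W$ falls in the smaller ball with conditional probability at least $(\rho/(96r))^D$. In that case the remaining regret is at most $KHnq\rho^2/2=Hnqg/2$.

**(b)** Force the epochs $j_i=i!$. Let $\mathcal N_i$ be a maximal $5\delta_{j_i}$-separated subset of $\mathcal U$. In epoch $j_i$, guess the point of $\mathcal N_i$ in $B(\hat U,2\delta_{j_i})$ if there is one; it is then unique. In every other case guess $\hat U$.

Given $\alpha$, put $\tau=(1-\alpha)/\alpha>1$ and
$$\mathcal W=\big\{U:\operatorname{dist}(U,\mathcal N_i)\le(5\delta_{j_i})^\tau\text{ for infinitely many }i\big\}.$$
For each $i$, the balls of radius $5\delta_{j_i}$ around $\mathcal N_i$ cover $\mathcal U$. Lemma 12 therefore gives $\dim\mathcal W\ge D/\tau=D\alpha/(1-\alpha)$. By Theorem 8(b), it remains to show that $\mathcal W\subset\mathcal E_\alpha$.

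Fix $U\in\mathcal W$. Consider a large $j=j_i$ for which some $W\in\mathcal N_i$ has
$$\|W-U\|\le(5\delta_j)^\tau=O(2^{-j\tau/4}).$$
This distance is less than $\delta_j$. By (6), the guess in epoch $j$ is $W$ with conditional probability at least $1/2$.

Let $J=\lfloor j(1+\tau)/2\rfloor$, which is less than $j_{i+1}$ for large $i$. For $j<l\le J$, Lemma 1 gives
$$x_l/t_l=O\big(2^{l/2-j\tau/2}\big)=O\big(2^{-j(\tau-1)/4}\big),$$
which is at most $1/2$ for large $j$. By (7), $W$ is guessed and then played through epoch $J$ with conditional probability at least $1/4$. This event is determined before epoch $j_{i+1}$. By the conditional Borel–Cantelli lemma, it almost surely occurs for infinitely many $i$.

When it occurs, epochs $j+1,\dots,J$ cost $O(2^{J-j\tau/2})=O(2^{j/2})$. By Lemma 5, Markov's inequality and the Borel–Cantelli lemma, the regret through epoch $j$ is almost surely at most $j^32^{j/2}$ for all large $j$. Taking $K=2^{J+1}-1$, we conclude that almost surely
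$$\liminf_K\frac{\log(1+R_K)}{\log K}\le\frac1{1+\tau}=\alpha .$$

**(c)** Enumerate $E$ without repetition and force no epochs. Guess the first element of $E$ in $B(\hat U,\delta_j)$, or $\hat U$ if there is none.

Let $U\in E$. For large $j$, all earlier elements of the enumeration are farther than $2\delta_j$ from $U$. By (6), a fresh epoch $j$ then guesses $U$ with conditional probability at least $1/2$. By (7), a correct guess is never rejected with probability at least $1-\sum_{l>j}4/(l+1)^2\ge1/2$.

So each sufficiently late fresh epoch is the last one with conditional probability at least $1/4$, and there are almost surely finitely many fresh epochs. For a wrong guess, $x_l/t_l\to\infty$, so by (7) it is almost surely rejected. The final guess is therefore $U$, and no regret accrues once it is being played. ∎

## Appendix B: Technical Results

**Lemma 10 (Volumes of Balls).** *Let $\nu$ be the uniform probability measure on $\mathbb S$. For $v\in\mathbb S$ and $W\in\mathcal U$,*
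$$(\rho/4)^m\le\nu\big(B(v,\rho)\big)\le(2\rho)^m,\qquad(\rho/4)^D\le\mu\big(B(W,\rho\sqrt n)\big)\le(12\rho)^D .$$
*The lower bounds hold for $0<\rho\le1$, and the upper bounds hold for all $\rho>0$.*

*Proof.* We may assume $\rho\le2$. The ball $B(v,\rho)$ is a cap of angle $\varphi\in[\rho,\pi\rho/2]$, and its measure is
$$\int_0^\varphi\sin^{m-1}x\,dx\Big/\int_0^\pi\sin^{m-1}x\,dx .$$
We have $\sin x\le x$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. So the denominator lies in $[\pi/m,\pi]$. The numerator is at most $\varphi^m/m$, and for $\rho\le1$ it is at least $(2/\pi)^{m-1}\rho^m/m$. Since $2m\le2^m$, the first pair of bounds follows.

The ball $B(W,\rho\sqrt n)$ contains a product of caps of radius $\rho$. It is also covered by the products of caps with radii $\rho\sqrt{\ell_h}$, where the $\ell_h$ are positive integers with sum at most $2n$. There are at most $4^n$ such products. Each has measure at most $(2\sqrt2\rho)^D$, by the inequality of arithmetic and geometric means. ∎

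**Lemma 11 (Frostman's Lemma; Mattila, 1995, Theorem 8.8).** *If a Borel set $E$ in Euclidean space has Hausdorff dimension greater than $t>0$, then there are a probability measure $\lambda$ supported in $E$ and a finite $C_E$ such that $\lambda(B(x,\rho))\le C_E\,\rho^t$ for all $x$ and $\rho>0$.*

**Lemma 12 (Mass Transference; a special case of Beresnevich and Velani, 2006, Theorem 3).** *Let $X$ be a compact metric space in which every ball of small radius $\rho$ has $D$-dimensional Hausdorff measure between two fixed positive multiples of $\rho^D$. Suppose that $\rho_i\to0$ and that every point of $X$ lies in infinitely many of the balls $B(x_i,\rho_i)$. Then, for every $\tau>1$, the set of points lying in infinitely many of the balls $B(x_i,\rho_i^\tau)$ has Hausdorff dimension at least $D/\tau$.*

The compact $D$-dimensional manifold $\mathcal U$ satisfies the hypothesis on $X$.
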